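\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newenvironment{pf}{\par\noindent{\sl Proof.}\ }{\ \rule{2mm}{3mm}\par\medskip}

\title{A Short Proof of the Double Glider Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\sl simple cellular game} is a random evolution of black and white
cells on the integers. In each generation, every cell lives with a
probability, strictly between $0$ and $1$, that depends on the colors near
it. Each dead cell then copies its nearest living neighbor on a side chosen
by a fair coin.

Levine's Double Glider Theorem concerns left/right symmetric games of this
kind, started with finitely many black cells. It states that, with
probability $1$, the black cells either disappear or reach arbitrarily far
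in both directions.

A short, self-contained proof of this theorem is given. The case analysis
of the original proof is replaced by one stopping rule, which runs through
space instead of time. The only outside result used is L\'evy's zero-one
law.
\end{abstract}

\section{Introduction}

A {\sl cellular game} is a model of evolution in which cells on a lattice
are scored against their neighbors, and those that score badly tend to have
their strategies replaced. Such games are studied by Levine in
\cite{levine1} and \cite{levine2}. This paper is about the following class
of them, in which the two available strategies are treated as colors.

\begin{defn}
A {\bf simple cellular game} of {\bf radius} $r$ has one cell, black or
white, for each integer. It is specified by a table $G$, which assigns a
number strictly between $0$ and $1$ to each string of $2r+1$ colors. A
{\bf generation} has two stages:
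\begin{enumerate}
\item Each cell $x$, independently, {\bf lives} with the probability that
$G$ assigns to the colors of cells $x-r,\ldots,x+r$. Otherwise it
{\bf dies}.
\item Living cells keep their colors. Each dead cell, independently,
chooses left or right by a fair coin, and takes the color of the nearest
living cell on that side.
\end{enumerate}
The game is {\bf left/right symmetric} if reversing a string never changes
its entry in $G$.
\end{defn}

Let $A_g$ be the set of black cells at the beginning of generation
$g\ge 0$. Throughout, $A_0$ is finite; so, with probability $1$, is every
$A_g$.

\begin{defn}
The sequence $(A_g)$ is called a {\bf run}. It {\bf survives} if no $A_g$
is empty. Its {\bf zone of uncertainty}, in generation $g$, is the interval
from $\min A_g$ to $\max A_g$. This zone {\bf expands to the right} if
$\bigcup_g A_g$ is unbounded above, and {\bf expands to the left} if
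$\bigcup_g A_g$ is unbounded below.
\end{defn}

The main result of \cite{levine2} is the Double Glider Theorem, proved here
as Theorem \ref{main}. It says that, in a left/right symmetric game, the
zone of uncertainty has probability $0$ of expanding in just one direction.
Note that an extra black cell may help or harm its neighbors, so the usual
monotone comparisons between runs are not available.

The proof in \cite[Section 3.2]{levine2}, which is the only earlier one we
know, argues that a zone able to glide off to the left could also throw off
its own mirror image, gliding to the right. To show this, the history of
the run is altered around its last visit to the nonnegative half-line. The
cells may then be in any arrangement. Two long lemmas, of three and four
cases, are needed to compare the probabilities of the altered histories
with those of the originals, and to avoid counting a history twice.

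We keep Levine's idea of a mirror-image glider. Her effective zone of
uncertainty, her observation that separated zones do not interact, and her
use of a zero-one principle also reappear, in Section \ref{zones}. What is
new is the choice of the place from which the glider is launched. We go
through the cells from left to right, and ask of each one: if this cell
were made to live the first time it is reached, would the run never get
past it? We stop at the first cell for which the answer is yes. This rule
does not look at the fate of that cell at that moment, or at anything to
its right. These random choices are therefore still fresh, and with a fixed
probability they launch a glider. No histories have to be compared or
counted.

Several of the devices used are familiar. Driving all runs by one array of
random variables follows the graphical method of Harris \cite{harris}, and
overwriting one variable is the usual test for a pivotal site in
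percolation. Points selected by a condition on the whole future appear as
the break points of Kuczek \cite{kuczek}. Left-to-right explorations, and
reflection arguments, are applied to annihilating particles in
\cite{sidoravicius}. Linear spreading is proved in \cite{birkner} for
non-monotone systems of finite range, under hypotheses that include a
coupling with supercritical oriented percolation. No such hypothesis is
made here, and no speed is obtained.

\section{Marks and Effective Zones}
\label{zones}

Fix a simple cellular game $G$, not necessarily symmetric. Since its table
is finite, there is a $\delta>0$ such that all entries lie in
$[\delta,1-\delta]$.

\begin{defn}
The {\bf mark} of cell $x$ in generation $g$ consists of a number $U(x,g)$,
uniform on $[0,1]$, and a fair {\bf coin} pointing left or right. All these
numbers and coins are independent. Cell $x$ lives in generation $g$ if
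$U(x,g)$ is at most its life probability. Otherwise it dies, and copies the
nearest living cell in the direction of its coin.
\end{defn}

The same marks drive a run from any finite set, starting in any generation.
A cell with $U\le\delta$ lives, and one with $U>1-\delta$ dies, whatever
the colors around it. We discard a null set, and assume that in every
generation there are cells with $U\le\delta$ arbitrarily far to the left
and to the right.

\begin{defn}
The {\bf span} of a living black cell $b$ is the interval $[u,v]$, where
$u<b<v$ are the nearest living cells on either side of it. Its
{\bf offspring} are $b$ itself, and those dead cells of its span whose
coins point toward $b$. The {\bf effective zone} $Z_g$ is the union of
$A_g$ and all the spans in generation $g$. The {\bf reach} of the run is
\[
M=\sup\ \bigcup_{g} Z_g .
\]
\end{defn}

Thus $Z_g$ is finite, and $A_{g+1}$ is the set of all offspring in
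generation $g$. In particular, $A_{g+1}\subset Z_g$. The first lemma says
that a run is not affected by what happens far from its effective zones.

\begin{lem}
\label{local}
Let $x$ be an integer.
\begin{enumerate}
\item[(a)] Let $n\le\infty$. The event that $Z_g\subset(-\infty,x]$ for all
$g<n$ depends only on the marks of cells in $(-\infty,x]$. On this event,
so do the sets $A_{g+1}$, $g<n$. The same holds for $[x,\infty)$.
\item[(b)] Let $(A_g)$ and $(B_g)$ be runs driven by the same marks.
Suppose all effective zones of the first lie in $(-\infty,x]$, and all
those of the second in $(x+r,\infty)$. Then the run from $A_0\cup B_0$ is
$(A_g\cup B_g)$.
\end{enumerate}
\end{lem}

\begin{pf}
Both parts follow by induction on $g$.

(a) Suppose the event occurs, and change the marks to the right of $x$. If
$A_g$ is unchanged, where $g<n$, then so are the life decisions and coins
of generation $g$ in $(-\infty,x]$. This half-line contains $A_g$ and all
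the spans, with their endpoints. Hence $Z_g$ and $A_{g+1}$ are unchanged.

(b) Let the black set be $A_g\cup B_g$. Cells in $(-\infty,x]$ are more
than $r$ units from $B_g$, so they live or die as in the first run. Cells
in $(x+r,\infty)$ likewise live or die as in the second. Every black cell
therefore has the same fate, span and offspring as in its own run.
\end{pf}

We use one standard theorem; see \cite[Section 14.2]{williams}.

\begin{thm}[L\'evy's Zero-One Law]
\label{levy}
Let $(\mathcal F_g)$ be an increasing sequence of $\sigma$-fields, and let
$E$ belong to the $\sigma$-field they generate. Then
$P(E\mid\mathcal F_g)\to 1_E$ with probability $1$. In particular, up to a
null set, $E$ occurs whenever $\limsup_g P(E\mid\mathcal F_g)>0$.
\end{thm}

From now on, $\mathcal F_g$ is generated by the marks of the generations
before $g$.

\begin{lem}
\label{grow}
With probability $1$:
\begin{enumerate}
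\item[(a)] If the run survives, then $|A_g|\to\infty$.
\item[(b)] If $M=\infty$, the zone of uncertainty expands to the right.
\end{enumerate}
\end{lem}

\begin{pf}
(a) Given $\mathcal F_g$, there is probability at least $\delta^{|A_g|}$
that every black cell dies in generation $g$, leaving $A_{g+1}$ empty.
Apply Theorem \ref{levy} to the event that the run does not survive.

(b) Let $E_n$ be the event that some cell in $[n,\infty)$ is ever black.
Let $\mathcal F_g'$ be generated by $\mathcal F_g$ and the numbers
$U(\cdot,g)$, without the coins of generation $g$. Suppose
$v=\max Z_g>n$. Then either $v$ or $v-1$ is black already, or $v-1$ is a
dead cell that becomes black if its coin points left. Hence
$P(E_n\mid\mathcal F'_g)\ge\frac12$. If $M=\infty$, this happens for
infinitely many $g$, since each $Z_g$ is finite. By Theorem \ref{levy},
every $E_n$ then occurs.
\end{pf}

\section{The Double Glider Theorem}

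We first show that if some finite set can glide to the right, then every
surviving run has infinite reach. Symmetry is needed only afterwards, to
supply such a set.

\begin{defn}
A finite set $B$ is a {\bf right glider} if there is positive probability
that the run from $B$ survives, with all its effective zones in
$(r,\infty)$.
\end{defn}

\begin{lem}
\label{launch}
Suppose $G$ has a right glider. Then, from any finite initial set, the
probability that the run survives and $M<\infty$ is $0$.
\end{lem}

\begin{pf}
Let $B$ be a right glider, and $q>0$ the probability in its definition.
Choose an integer $m$ with $B\subset(0,m)$, and put
$\kappa=q\,\delta^{m+1}2^{-m}$. It suffices to show that
\begin{equation}
\label{uniform}
P(M=\infty)\ge \kappa\delta/2
\qquad\mbox{for every nonempty finite } A_0 .
\end{equation}
For then, by the Markov property,
$P(M=\infty\mid\mathcal F_g)\ge\kappa\delta/2$ whenever $A_g$ is nonempty,
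and Theorem \ref{levy} gives the lemma.

Let $a=\max A_0$. For $x>a$, let $\tau_x$ be the first generation whose
effective zone meets $[x,\infty)$. If $\tau_x$ is finite, then in that
generation
\begin{equation}
\label{front}
\begin{array}{c}
\mbox{all black cells are to the left of $x$, and}\\
\mbox{the nearest living cell to the left of $x$ is black.}
\end{array}
\end{equation}
The first statement holds because the black cells lie in $A_0$ or in the
preceding effective zone. The second holds because some span must then
contain $x$.

If $\tau_x<\infty$, let the {\bf trial run} at $x$ be the run from $A_0$ in
which the one mark at $(x,\tau_x)$ is overwritten by $(0,\mbox{left})$.
That is, cell $x$ is made to live the first time it is reached. Call $x>a$
a {\bf launch site} if $\tau_x<\infty$ and the trial run at $x$ has reach
at most $x$. Let $\sigma$ be the leftmost launch site, or $\infty$ if there
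is none.

\medskip
{\sl Step 1: A finite reach gives a launch site.}
Suppose $a<M<\infty$. Then $\tau_M$ is finite. Cell $M$ lives in generation
$\tau_M$, since otherwise, by (\ref{front}), a span would contain $M+1$.
So the trial run at $M$ is the true run, and $M$ is a launch site. Now,
$M>a$ whenever cell $a$ lives in generation $0$. Therefore
\begin{equation}
\label{one}
P(\sigma<\infty)+P(M=\infty)\ge\delta .
\end{equation}

{\sl Step 2: At the leftmost launch site, a glider is launched with
probability $\kappa$.}
Fix $x>a$ and $g\ge0$, and consider three events:
\begin{enumerate}
\item[$S$:] $\sigma=x$ and $\tau_x=g$.
\item[$T$:] In generation $g$, cells $x,\ldots,x+m-1$ have $U>1-\delta$,
and cell $x+m$ has $U\le\delta$. Among cells $x,\ldots,x+m-1$, the coins
that point left are exactly those of $B+x$.
\item[$K$:] The run started from $B+x$ in generation $g+1$ survives, with
all its effective zones in $(x+r,\infty)$.
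\end{enumerate}

By Lemma \ref{local}(a), each $\tau_y$ depends only on the marks of cells
to the left of $y$. By the same lemma, whether $y$ is a launch site depends
only on the marks of cells in $(-\infty,y]$. The trial run at $x$ does not
use the mark it overwrites. Thus $S$ depends only on the marks of cells in
$(-\infty,x]$, {\sl excluding the mark at $(x,g)$}.

The event $T$ depends only on marks of generation $g$ in $[x,\infty)$. By
Lemma \ref{local}(a) again, $K$ depends only on marks of later generations
in $(x+r,\infty)$. These three sets of marks are disjoint, so
\begin{equation}
\label{product}
P(S\cap T\cap K)=P(S)\cdot\delta^{m+1}2^{-m}\cdot q=\kappa P(S).
\end{equation}

Suppose all three events occur, and let $(\hat A_h)$ be the trial run at
$x$. It has $\hat A_g=A_g$. By (\ref{front}), the two runs have the same
spans in generation $g$, except that the span of the rightmost living black
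cell ends at $x$ in the trial run, and at $x+m$ in the true run. The extra
offspring of this cell are exactly $B+x$. That is,
\[
A_{g+1}=\hat A_{g+1}\cup(B+x).
\]
From generation $g+1$ on, the trial run uses the true marks, and its
effective zones lie in $(-\infty,x]$. Those of the run from $B+x$ lie in
$(x+r,\infty)$. By Lemma \ref{local}(b), the true run is the union of these
two runs from then on. The run from $B+x$ survives, so by Lemma
\ref{grow}(a) it has, almost surely, arbitrarily many black cells. They are
all to the right of $x$. Hence $M=\infty$.

The events $S$, for different pairs $(x,g)$, are disjoint, and their union
is $\{\sigma<\infty\}$. Summing (\ref{product}) gives
\[
P(M=\infty)\ge\kappa P(\sigma<\infty).
\]
Together with (\ref{one}) and $\kappa\le1$, this proves (\ref{uniform}).
\end{pf}

We can now prove Levine's theorem.

\begin{thm}[The Double Glider Theorem]
\label{main}
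Let $G$ be a left/right symmetric simple cellular game, of any radius,
started with finitely many black cells. With probability $1$, either the
black cells disappear, or the zone of uncertainty expands both to the left
and to the right. In particular, it has probability $0$ of expanding in
only one direction.
\end{thm}

\begin{pf}
Suppose there is positive probability that the run from $A_0$ survives
without expanding to the right. By Lemma \ref{grow}(b), there is then an
integer $n$ such that
\[
P(\mbox{the run survives and } M<n)>0 .
\]
The reflection $y\mapsto n+r-y$ takes $(-\infty,n)$ to $(r,\infty)$. Since
$G$ is symmetric, it takes $A_0$ to a right glider. By Lemma \ref{launch},
the probability just displayed is $0$, which is a contradiction.

Thus a surviving run almost surely expands to the right. Applying this to
$-A_0$, and reflecting, shows that it also expands to the left. A run that
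does not survive has only finitely many cells that are ever black, and
expands in neither direction.
\end{pf}

\section{Other Games and Initial Conditions}

Symmetry was used only to reflect runs. Without it, the argument still
shows that a game cannot have gliders of both directions.

\begin{cor}
Let $G$ be any simple cellular game. Suppose that, from some finite initial
set, the zone of uncertainty has positive probability of expanding to the
right only. Then, from every finite initial set, it has probability $0$ of
expanding to the left only.
\end{cor}

\begin{pf}
Let $A$ be the first initial set. Lemma \ref{grow}(b) holds equally with
left and right exchanged. So, for some integer $n$, there is positive
probability that the run from $A$ survives with all its effective zones in
$(n,\infty)$. Then $A+r-n$ is a right glider. By Lemmas \ref{launch} and
\ref{grow}(b), a surviving run from any finite set almost surely expands to
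the right.
\end{pf}

In \cite[Section 3.3]{levine2}, Levine conjectures an analogue of Theorem
\ref{main} for games that are also black/white symmetric, started with all
cells black far to the left and white far to the right. The proof above
does not settle that conjecture. It needs a finite glider with white cells
on both sides, and reflecting such an initial condition does not produce
one.

\end{document}
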